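# Complexity of a dual barrier algorithm for generalized fractional programs with matrix unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the largest generalized eigenvalue of several pairs $(F_i(X),G_i(X))$, where $X$ is a family of positive definite matrices and $F_i$, $G_i$ are given sums of congruences $A^\top X_jA$. Let $W$ be the cost of testing one point by classical linear algebra. Given $R\ge3$ and $0<\varepsilon\le1$, a deterministic dual algorithm returns a feasible point and a dual certificate. The value of this point is at most $1+\varepsilon$ times the best value among points of condition number at most $R$. The algorithm solves no auxiliary optimization problem. In exact arithmetic it uses $O(W\varepsilon^{-2}\ln R)$ operations, up to a power of $\ln(W\ln R)$. For a common quadratic Lyapunov function of $m$ matrices of order $d$ one has $W=O(md^3)$, while the Newton matrix of an interior point method already has $\Theta(d^4)$ entries.

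**Mathematics Subject Classification.** 90C32, 90C22, 90C60, 93D30.

**Keywords.** Generalized fractional programs, generalized eigenvalue minimization, linear matrix inequalities, dual algorithms, arithmetic complexity.

## 1. Introduction

We study the generalized fractional program

$$(P)\qquad \lambda_*=\inf_{X\succ0}\Lambda(X),\qquad \Lambda(X)=\max_{1\le i\le m}\ \max_{v\ne0}\ \frac{v^\top F_i(X)v}{v^\top G_i(X)v}.$$

The unknown $X=\operatorname{diag}(X_1,\dots,X_n)$ has symmetric blocks of orders $d_1,\dots,d_n$, and we put $\nu=\sum_jd_j$. The matrices $F_i(X)$ and $G_i(X)$ have order $e_i$ and are given as

$$F_i(X)=\sum_{t\in\mathcal F_i}A_t^\top X_{j(t)}A_t,\qquad G_i(X)=\sum_{t\in\mathcal G_i}A_t^\top X_{j(t)}A_t. \tag{1.1}$$

The index sets are disjoint, and their elements are called *terms*. The term $t$ belongs to the ratio $i(t)$, and $A_t$ is an arbitrary nonzero $d_{j(t)}\times e_{i(t)}$ matrix. In $(P)$ we assume that $G_i(I)\succ0$ for all $i$.

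When all orders equal one, $(P)$ is a generalized linear fractional program with nonnegative data. With larger blocks it is a generalized eigenvalue problem of the kind that governs decay rates and optimal scalings in control theory [7, 8].

To test whether $X\succ0$ and $\Lambda(X)\le\lambda$, classical linear algebra uses $O(W)$ operations, where

$$W=\sum_t d_{j(t)}e_{i(t)}\big(d_{j(t)}+e_{i(t)}\big)+\sum_jd_j^3+\sum_ie_i^3 .$$

Our aim is to show that, at fixed relative accuracy, optimizing costs little more than this test. For $R\ge3$ let

$$\mathcal K_R=\{X\mid I\preceq X\preceq RI\},\qquad \lambda_R=\min_{X\in\mathcal K_R}\Lambda(X),\qquad L=\ln(W\ln R).$$

By homogeneity, $\lambda_R$ is the best value among points of condition number at most $R$. It decreases to $\lambda_*$ as $R\to\infty$. Theorem 5.8 computes $X\succ0$ with $\Lambda(X)\le(1+\varepsilon)\lambda_R$, and a dual point proving this inequality, in

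$$O\big(W\,\varepsilon^{-2}L^6\ln(RW)\big) \tag{1.2}$$

operations. The bound does not depend on the entries of the $A_t$. Throughout, an operation is an exact arithmetic operation, comparison or square root.

Our starting point is the dual proximal algorithm of El Haffari and Roubi [12]. Its rate is governed by the quotient $\Delta/\delta$ of the largest and smallest denominators, and each of its steps solves two optimization problems. Its authors ask how to avoid the fractional subproblem and how to use the primal iterates. In the method below both subproblems disappear, and the primal iterate is an explicit function of the dual one. The quotient $\Delta/\delta$ enters only through a logarithm (Corollary 5.10).

## 2. Parametric, interior point and width-independent methods

**Parametric methods.** Dinkelbach-type algorithms [10], the dual algorithm of Barros, Frenk, Schaible and Zhang [3], and its regularization [12] all solve a sequence of convex problems. Under a growth condition with constant $\kappa$, Theorem 5.14 of [12] gives the contraction factor $1-\delta/\Delta+\alpha_k/\kappa$, where $\alpha_k$ is the proximal parameter. Superlinear methods exist for some classes of problems [14]. For $(P)$, however, every auxiliary problem is a semidefinite program in $\sum_jd_j(d_j+1)/2$ scalar unknowns.

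**Interior point methods.** Such methods were designed for generalized eigenvalue problems in [7, 23]. Their dependence on $R$ and on $1/\varepsilon$ is logarithmic. To see their dependence on the dimension, take one unknown of order $d$ and a bounded number of square terms, so that $W=\Theta(d^3)$. The Newton matrix then has order $\Theta(d^2)$, and any method that writes it down needs $\Omega(d^4)$ operations. The bound of [16] contains the term $d^{2\omega}$, where $\omega\ge2$ is the exponent of matrix multiplication; see [25] for recent progress on general semidefinite programs.

Conjugate gradients avoid forming the Newton matrix [26], but the number of inner steps then depends on its spectrum. Rescaling methods such as [20] use projections onto a subspace of the same $\Theta(d^2)$-dimensional space.

**First-order and width-independent methods.** A step of a method such as mirror-prox [22] costs about $W$. Its guarantee concerns absolute error, so the resulting bound for relative error on $\mathcal K_R$ is polynomial in $R$.

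Polynomial dependence on such a width parameter has been removed for packing and covering linear programs [11, 21], for their mixed form [27], and for positive semidefinite programs [1]. Mixed semidefinite programs were considered in [17], but that analysis has a gap; see [24, Sect. 5.5.2]. In all these problems a positive linear expression is compared with a constant, and either the primal or the dual unknown is a vector. In $(P)$ both sides of an inequality vary, and both unknowns are matrices. We know of no earlier bound for $(P)$ that is nearly linear in $W$ and polylogarithmic in $R$, even for fixed $\varepsilon$.

**Borrowed ideas.** We use the following ideas from earlier work.

- Increasing the multiplier of a violated constraint by a normalized amount goes back to [13]; see also [5, 27].
- Barriers built from traces of inverse powers come from spectral sparsification [2, 4, 18].
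- Barriers that grow with the accumulated data, and counting steps by a determinant, appear in online row sampling [9].
- The nested bases of Lemma 5.6 are a standard device for hierarchical matrices [15].

## 3. The dual problem

Let $\langle\cdot,\cdot\rangle$ be the trace inner product, and write $F=(F_1,\dots,F_m)$, $G=(G_1,\dots,G_m)$. For a nonzero $Y=(Y_1,\dots,Y_m)$ with all $Y_i\succeq0$, put

$$c_R(Y)=\min_{X\in\mathcal K_R}\frac{\langle Y,F(X)\rangle}{\langle Y,G(X)\rangle}.$$

This is the matrix form of the dual function of [3, 12]. Since $F_i(X)\preceq\Lambda(X)G_i(X)$, we have

$$c_R(Y)\le\lambda_R. \tag{3.1}$$

The parametric problem asks whether $F_i(X)\preceq\lambda G_i(X)$ can hold for all $i$. A factor $\lambda>0$ can be absorbed in the terms of $G$. It is therefore enough to treat systems

$$(S)\qquad F_i(X)\preceq G_i(X),\quad i=1,\dots,m,$$

of the form (1.1). For $(S)$ we do not require $G_i(I)\succ0$.

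- An *$\varepsilon$-solution* of $(S)$ is a point $X\succ0$ with $F_i(X)\preceq(1+\varepsilon)G_i(X)$ for all $i$.
- An *$R$-certificate* is a point $Y\succeq0$ with $\langle Y,F(X)-G(X)\rangle>0$ for all $X\in\mathcal K_R$. It proves that $(S)$ has no solution in $\mathcal K_R$.

To *process* $(S)$ with tolerance $\varepsilon$ means to find one of these two objects.

**Proposition 3.1.** *Let $0<\varepsilon\le1$. A pair $X\succ0$, $0\ne Y\succeq0$ with $\Lambda(X)\le(1+\varepsilon)c_R(Y)$ can be found by $O(W)$ initial operations followed by the processing of systems $F\preceq\lambda_kG$ with tolerances $\varepsilon_k\in(0,1]$, where*

$$\sum_k\varepsilon_k^{-2}=O\big(\varepsilon^{-2}+\ln\ln(RW)\big).$$

*Proof.* We maintain $X$, $Y$ and numbers $a,b$ with $\Lambda(X)\le b$ and $c_R(Y)\ge a$.

Start from $X=I$ and $b=\max_i\operatorname{tr}\big(G_i(I)^{-1}F_i(I)\big)$. For a maximizing index $i$, take $Y_i=G_i(I)^{-1}$, and let the other blocks of $Y$ vanish. On $\mathcal K_R$, the numerator in $c_R(Y)$ is at least $b$ and the denominator is at most $Re_i$. So we may take $a=b/(Re_i)$. If $b=0$ we are done.

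While $b>(1+\varepsilon)a$, process the system with

$$\lambda_k=\sqrt{ab},\qquad\varepsilon_k=\min\{1,(b/a)^{1/4}-1\}.$$

If a certificate is found, it replaces $Y$ and $a$ becomes $\lambda_k$. If an $\varepsilon_k$-solution is found, it replaces $X$ and $b$ becomes $(1+\varepsilon_k)\lambda_k$.

Let $\ell_k$ be the value of $\ln(b/a)$ before call $k$. Then $\ell_0\le\ln(RW)$, $\ell_{k+1}\le3\ell_k/4$, and $\ell_k>\ln(1+\varepsilon)\ge\varepsilon/2$ at every call. Moreover $\varepsilon_k\ge\min\{1,\ell_k/4\}$. There are $O(\ln\ln(RW))$ calls with $\ell_k\ge4$. The remaining calls contribute a geometric series with sum $O(\varepsilon^{-2})$. □

## 4. A barrier regularization of the dual problem

Let $F^*$ and $G^*$ be the adjoint maps, with values in the block diagonal matrices. For $Y\succeq0$ and a parameter $\alpha>0$, set

$$N=I+F^*(Y)-G^*(Y),\qquad U=I+\alpha\big(F^*(Y)+G^*(Y)\big). \tag{4.1}$$

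Thus $N$ is a shifted dual slack, and $U$ records the size of the contributions that make it up. We shall increase $Y$ while keeping $U\preceq2N$. For $U,N\succ0$ and an integer $q\ge1$, define

$$\Phi(U,N)=\frac1q\operatorname{tr}\big[(UN^{-1})^q\big]-\ln\det U,\qquad X(U,N)=N^{-1}(UN^{-1})^q .$$

With $S=U^{1/2}N^{-1}U^{1/2}$, differentiation gives

$$-\nabla_N\Phi=X(U,N)=U^{-1/2}S^{q+1}U^{-1/2}\succ0,\qquad \nabla_U\Phi=U^{-1/2}(S^q-I)U^{-1/2}. \tag{4.2}$$

No convexity of $\Phi$ will be needed.

**Algorithm 4.1.** Let $R\ge3$ and $0<\theta\le1/3$. Put $\rho=\lceil\log_2(4R\nu)\rceil$, and let $q$ be the least positive integer with $2^q\ge\nu(1+q\rho)$. Put $\alpha=\theta/2$ and $\eta=\theta/(64q)$.

1. Set $Y=0$ and $U=N=I$.
2. Let $X=X(U,N)$ and $M_i=(1+\theta)G_i(X)-(1-\theta)F_i(X)$. If $M_i\succeq0$ for all $i$, return $X$. Otherwise choose any $i$ and $v$ with $v^\top M_iv<0$.
3. Let
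$$D=\tau\big(F_i^*(vv^\top)+G_i^*(vv^\top)\big),\qquad E=\tau\big(F_i^*(vv^\top)-G_i^*(vv^\top)\big),$$
where $\tau>0$ is fixed by $\operatorname{tr}(U^{-1}D)=\eta$. Add $\tau vv^\top$ to $Y_i$, add $\alpha D$ to $U$, and add $E$ to $N$.
4. If $\operatorname{tr}U>2R\nu$, return $Y$. Otherwise go to 2.

**Remark 4.2.**

1. In step 3 we have $v^\top F_i(X)v>0$. Hence $F_i^*(vv^\top)\ne0$ and $\tau$ is well defined. Also $-D\preceq E\preceq D$, and (4.1) is preserved.
2. We have $q=O(\ln(2\nu\rho))$.
3. This section and Section 5.1 use only that $F_i$ and $G_i$ are linear and preserve positive semidefiniteness. The form (1.1) matters for the cost of a step.

The next two propositions control the effect of step 3 on $\Phi$. The first reduces the question to the case where $U$ does not move.

**Proposition 4.3.** *If $U,N\succ0$ and $H\succeq0$, then $\Phi(U+H,N+H)\le\Phi(U,N)$.*

*Proof.* By (4.2), at every pair of positive definite matrices,

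$$\nabla_U\Phi+\nabla_N\Phi=U^{-1/2}\big(S^q-S^{q+1}-I\big)U^{-1/2}.$$

This matrix is negative semidefinite, because $s^q\le\max\{1,s^{q+1}\}$ for $s>0$. So $t\mapsto\Phi(U+tH,N+tH)$ has a nonpositive derivative on $[0,1]$. □

We use the Lieb–Thirring inequality [19]: for $A,B\succeq0$ and an integer $q\ge1$,

$$\operatorname{tr}\big[(B^{1/2}AB^{1/2})^q\big]\le\operatorname{tr}(B^qA^q). \tag{4.3}$$

**Proposition 4.4.** *Let $0\prec U\preceq2N$, $-D\preceq E\preceq D$ and $\operatorname{tr}(U^{-1}D)\le\eta$. Then $N+E\succ0$ and*

$$\Phi(U+\alpha D,N+E)\le\Phi(U,N)-\langle X(U,N),\,E-\theta D\rangle .$$

*Proof.* Apply the congruence by $U^{-1/2}$ to $U,N,D,E$. This shifts both values of $\Phi$ by the same constant and leaves the inner product unchanged. We may thus assume that $U=I$, so that $X:=X(U,N)=N^{-q-1}$. Put

$$\tilde E=N^{-1/2}(E-\alpha D)N^{-1/2},\qquad\tilde D=2N^{-1/2}DN^{-1/2}.$$

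Then $-\tilde D\preceq\tilde E\preceq\tilde D$. Since $N^{-1}\preceq2I$, the spectral norms satisfy

$$\|\tilde E\|\le\|\tilde D\|\le\operatorname{tr}\tilde D\le4\eta<1 .$$

Hence $N+E-\alpha D\succ0$, and so $N+E\succ0$. Proposition 4.3 with $H=\alpha D$, followed by (4.3), gives

$$\Phi(I+\alpha D,N+E)\le\frac1q\operatorname{tr}\big[(N+E-\alpha D)^{-q}\big]\le\frac1q\operatorname{tr}\big[N^{-q}(I+\tilde E)^{-q}\big]. \tag{4.4}$$

We have $(1-4\eta)^{q+2}\ge1-4\eta(q+2)\ge1/2$. By Taylor's formula, for $|s|\le4\eta$,

$$(1+s)^{-q}\le1-qs+q(q+1)s^2\le1-qs+2q^2s^2 .$$

Next, the matrices $D_\pm=(\tilde D\pm\tilde E)/2$ satisfy $0\preceq D_\pm\preceq\tilde D\preceq4\eta I$. Therefore

$$\tilde E^2=(D_+-D_-)^2\preceq2(D_+^2+D_-^2)\preceq8\eta\tilde D .$$

It follows that $(I+\tilde E)^{-q}\preceq I-q\tilde E+16q^2\eta\tilde D$. The right-hand side of (4.4) is thus at most

$$\Phi(I,N)-\langle X,E-\alpha D\rangle+32q\eta\langle X,D\rangle .$$

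Since $\alpha+32q\eta=\theta$, the claim follows. □

## 5. Convergence and complexity of Algorithm 4.1

We first bound the number of times that each inequality is selected. We then show that a step needs only low rank corrections.

### 5.1. Finite convergence

**Lemma 5.1.** *Initially, and after each execution of step 3,*

$$I\preceq U\preceq4R\nu I,\qquad\Phi(U,N)\le\nu/q,\qquad U\preceq2N .$$

*Proof.* The claims hold for $U=N=I$. Suppose that they hold before a step, and denote the new matrices by $U'$ and $N'$.

The algorithm has not stopped, so $\operatorname{tr}U\le2R\nu$. The normalization of $D$ gives $D\preceq\eta U$. Hence $I\preceq U'\preceq2U\preceq4R\nu I$.

By the choice of $v$,

$$\langle X,E-\theta D\rangle=-\tau\,v^\top M_iv>0 .$$

Proposition 4.4 then gives $N'\succ0$ and $\Phi(U',N')\le\nu/q$. Consequently

$$\operatorname{tr}\big[(U'N'^{-1})^q\big]\le\nu+q\ln\det U'\le\nu(1+q\rho)\le2^q .$$

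The eigenvalues of $U'N'^{-1}$ are positive, so they are all at most $2$. This means that $U'\preceq2N'$. □

Let $J_i$ be the set of indices $j$ such that $X_j$ occurs in inequality $i$.

**Theorem 5.2.** *Algorithm 4.1 returns a $3\theta$-solution or an $R$-certificate of $(S)$. It executes step 3 at most $256\,q\rho\,\theta^{-2}\nu$ times. Inequality $i$ is selected at most*

$$256\,q\rho\,\theta^{-2}\sum_{j\in J_i}d_j$$

*times.*

*Proof.* A step on inequality $i$ changes only the blocks $U_j$ with $j\in J_i$. It increases $\sum_{j\in J_i}\ln\det U_j$ by

$$\ln\det\big(I+\alpha U^{-1/2}DU^{-1/2}\big)\ge\ln(1+\alpha\eta)\ge\frac{\alpha\eta}2=\frac{\theta^2}{256q}.$$

Each $\ln\det U_j$ is nondecreasing, and it stays in $[0,d_j\rho]$ by Lemma 5.1. Both counts follow.

A point returned in step 2 is positive definite by (4.2). It is a $3\theta$-solution, because $(1+\theta)/(1-\theta)\le1+3\theta$.

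Suppose that $Y$ is returned in step 4. By (4.1) and Lemma 5.1, every $X\in\mathcal K_R$ satisfies

$$\langle Y,F(X)-G(X)\rangle=\langle N,X\rangle-\operatorname{tr}X\ge\tfrac12\operatorname{tr}U-R\nu>0 .$$

Hence $Y$ is an $R$-certificate. □

### 5.2. Arithmetic complexity

Recomputing $X$ and the spectra of the $M_i$ at every step would lose a factor of the dimension. The next two lemmas avoid this.

**Lemma 5.3.** *Let $U,N\succ0$ have order $d$, and let their inverses be known. Let $U',N'\succ0$ each be obtained from them by adding at most three given matrices $\pm pp^\top$. In $O(qd^2)$ operations one can compute the new inverses and write $X(U',N')-X(U,N)$ as a sum of $O(q)$ matrices $\pm pp^\top$.*

*Proof.* Apply the Sherman–Morrison formula, taking the positive corrections first so that all intermediate matrices are positive definite. This costs $O(d^2)$. With $P=N^{-1}$ and $P'=N'^{-1}$, it also expresses $P'-P$ as a sum of at most three matrices of rank one.

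Replacing the factors of $P(UP)^q$ one at a time, from left to right, gives

$$X(U',N')-X(U,N)=\sum_{l=0}^{q}(P'U')^l(P'-P)(UP)^{q-l}+\sum_{l=0}^{q-1}(P'U')^lP'(U'-U)P(UP)^{q-1-l}.$$

The right-hand side is a sum of $O(q)$ products $ab^\top$. The vectors $a$ and $b$ are obtained by applying the successive powers of $P'U'$ and of $PU$ to a bounded number of vectors. This takes $O(q)$ matrix–vector products.

The whole sum is symmetric. We may therefore replace each $ab^\top$ by its symmetric part, which is $\frac14(a+b)(a+b)^\top-\frac14(a-b)(a-b)^\top$. □

Call a *sign form* of a symmetric matrix $M$ a pair $(V,J)$, where $V$ is invertible and $J=V^\top MV$ is diagonal with entries in $\{-1,0,1\}$. If $J$ has no entry $-1$, then $M\succeq0$. Otherwise a column $v$ of $V$ satisfies $v^\top Mv=-1$.

**Lemma 5.4.** *From a sign form of a matrix $M$ of order $e$, one obtains a sign form of $M\pm pp^\top$ in $O(e^2)$ operations.*

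*Proof.* With $z=V^\top p$, we have $V^\top(M\pm pp^\top)V=J\pm zz^\top$. Divide the indices into three groups according to the diagonal entries of $J$. In each nonempty group, take a Householder reflection that sends the corresponding part of $z$ to a multiple of one coordinate vector.

The product $Q$ of these reflections satisfies $Q^\top JQ=J$, and $VQ$ is computed in $O(e^2)$ operations. The vector $Q^\top z$ has at most three nonzero entries. The transformed matrix is therefore the direct sum of a part of $J$ and one block of order at most three. Symmetric elimination and scaling reduce this block to the required form, and they change at most three columns of $VQ$. □

Call a system *simple* if each inequality has at most three terms and each unknown occurs in at most three terms.

**Proposition 5.5.** *On a simple system, Algorithm 4.1 can be carried out in*

$$O\Big(q^2\rho\,\theta^{-2}\Big(\sum_jd_j^3+\sum_ie_i^3\Big)\Big)$$

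*operations.*

*Proof.* We store $Y$, the blocks of $U$, $N$, $U^{-1}$ and $N^{-1}$, and the number $\operatorname{tr}U$. We also keep a sign form of each $M_i$ and a list of the indices $i$ with $M_i\not\succeq0$.

Let $s_i$ be the largest order among inequality $i$, its unknowns, and the inequalities that share an unknown with it. In a simple system, each unknown or inequality is considered in this way for a bounded number of indices $i$. Hence

$$\sum_is_i^3=O\Big(\sum_jd_j^3+\sum_ie_i^3\Big). \tag{5.1}$$

Initially $X=I$. Forming $M_i$ and finding a sign form by symmetric elimination costs $O(s_i^3)$.

Consider a step on inequality $i$. The vector $v$ is read from the sign form. Each term $t$ of this inequality contributes a multiple of $(A_tv)(A_tv)^\top$ to block $j(t)$ of $D$ and of $E$. So $\tau$ and the new $Y_i$, $U$, $N$ cost $O(s_i^2)$.

By Lemma 5.3, each of the at most three affected blocks $X_j$ changes by $O(q)$ matrices $\pm pp^\top$. These are found in $O(qs_i^2)$ operations. For each such matrix, and each of the at most three terms $t$ containing $X_j$, the matrix $M_{i(t)}$ changes by a multiple of $(A_t^\top p)(A_t^\top p)^\top$. Lemma 5.4 handles this change in $O(s_i^2)$ operations.

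The step thus costs $O(qs_i^2)$. By Theorem 5.2 it is executed $O(q\rho\theta^{-2}s_i)$ times. Summing over $i$ and using (5.1) gives the bound. The matrix $X$ itself is formed only at the end, in $O(q\sum_jd_j^3)$ operations. □

It remains to make an arbitrary system simple. Let $T$ be the number of terms of $(S)$, and put $h=2\lceil\log_2T\rceil+2$.

**Lemma 5.6.** *In $O(hW)$ operations one can build a simple system $(\hat S)$, in the unknown $X$ and additional blocks $Z$, with the following properties.*

1. *The cubes of the orders of its unknowns and inequalities have sum $O(hW)$.*
2. *If $(X,Z)$ is an $\varepsilon$-solution of $(\hat S)$, then $F_i(X)\preceq(1+\varepsilon)^{2h+1}G_i(X)$ for all $i$.*
3. *Every $R$-certificate of $(\hat S)$, restricted to $m$ designated inequalities, is an $R$-certificate of $(S)$.*

*Proof.* We first describe a circuit that evaluates $F$. A second, separate circuit is built in the same way for $G$.

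*The circuit.* Let $r_t$ be the rank of $A_t$. Write $A_t=V_tC_tQ_t^\top$, where $V_t$ and $Q_t$ have $r_t$ orthonormal columns and $C_t$ is invertible. These factorizations cost $O(W)$ in total.

For each unknown $X_j$ occurring in $F$, place the terms of $F$ that contain it at the leaves of a balanced binary tree. At an inner node $u$, let the columns of $V_u$ be an orthonormal basis of the sum of the ranges of the $V_w$, where $w$ runs over the children of $u$. Define gates by

$$Z_{\rm root}=V_{\rm root}^\top X_jV_{\rm root},\qquad Z_w=(V_u^\top V_w)^\top Z_u(V_u^\top V_w)\quad\text{for a child $w$ of $u$}. \tag{5.2}$$

Since $V_uV_u^\top V_w=V_w$, the value of the gate $Z_u$ is $V_u^\top X_jV_u$.

For each nonempty set $\mathcal F_i$, place its terms at the leaves of another balanced binary tree. Construct bases $Q_u$ from the $Q_t$ in the same way. Define gates at the leaves and at the inner nodes by

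$$Z'_t=C_t^\top Z_tC_t,\qquad Z'_u=\sum_{w\text{ child of }u}(Q_w^\top Q_u)^\top Z'_w(Q_w^\top Q_u). \tag{5.3}$$

By induction, $Q_uZ'_uQ_u^\top$ is the sum of the matrices $A_t^\top X_{j(t)}A_t$ over the leaves below $u$. At the root this expression equals $F_i(X)$, and we call it output $i$. If $\mathcal F_i$ is empty, the output is zero.

Every path in the circuit contains at most $h$ gates. Every gate value is a linear function of $X$ that preserves positive semidefiniteness, and it is positive definite when $X\succ0$. For an inner node in (5.3), this holds because the ranges of the $Q_w$ span the range of $Q_u$.

Rescale each gate by a congruence, using a Cholesky factor of its value at $X=I$, so that this value becomes the identity. This only changes the coefficient matrices in (5.2), (5.3) and the outputs. After this normalization,

$$X\in\mathcal K_R\quad\Longrightarrow\quad\text{every gate value lies between $I$ and $RI$}. \tag{5.4}$$

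*The system.* Make every gate an unknown. Each defining equation has the form $Z=\Sigma$, where $\Sigma$ has at most two terms. Replace it by $\Sigma\preceq Z$ in the circuit for $F$, and by $Z\preceq\Sigma$ in the circuit for $G$. Add the $m$ designated inequalities

$$\text{output $i$ of the circuit for $F$}\ \preceq\ \text{output $i$ of the circuit for $G$}.$$

Every inequality has at most three terms. A gate occurs in its own inequality and in at most two others, and $X_j$ occurs at most twice. Thus $(\hat S)$ is simple.

*Property 1.* Let $u$ be a node in a tree for $X_j$. Its gate has order $r_u\le\min\{d_j,\sum_{t\text{ below }u}r_t\}$. Both $r_u^3$ and the cost $O(d_jr_u^2)$ of computing $V_u$ and the products $V_u^\top V_w$ are therefore

$$O\Big(d_j^2\sum_{t\text{ below }u}r_t\Big).$$

A leaf lies below at most $h$ nodes, and $r_t\le e_{i(t)}$. So these trees contribute $O\big(h\sum_td_{j(t)}^2e_{i(t)}\big)=O(hW)$.

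The trees in (5.3) are treated in the same way, with $d$ and $e$ exchanged. The original unknowns and the designated inequalities contribute at most $W$. Since the system is simple, the normalization also costs $O(hW)$.

*Property 2.* Let $(X,Z)$ be an $\varepsilon$-solution. Consider a gate such that every path ending at it contains at most $k$ gates, and let $Z(X)$ be its exact value. Induction on $k$ gives

$$Z(X)\preceq(1+\varepsilon)^kZ\ \text{ in the circuit for }F,\qquad Z\preceq(1+\varepsilon)^kZ(X)\ \text{ in the circuit for }G .$$

Take $k=h$ at the roots. The designated inequality adds one more factor $1+\varepsilon$.

*Property 3.* Let $X\in\mathcal K_R$, and give all gates their exact values. By (5.4), the strict inequality defining a certificate of $(\hat S)$ applies at this point. The gate inequalities hold with equality and contribute zero. What remains is $\sum_i\langle Y_i,F_i(X)-G_i(X)\rangle>0$. □

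**Theorem 5.7.** *Let $R\ge3$ and $0<\varepsilon\le1$. For every system $(S)$ of the form (1.1), an $\varepsilon$-solution or an $R$-certificate can be computed deterministically in*

$$O\big(W\varepsilon^{-2}L^5\ln(RW)\big)$$

*operations.*

*Proof.* Apply Algorithm 4.1 to $(\hat S)$ with $\theta=\varepsilon/(6(2h+1))$. Then $(1+3\theta)^{2h+1}\le e^{\varepsilon/2}\le1+\varepsilon$. By Theorem 5.2 and Lemma 5.6, the output gives one of the two required objects.

The unknowns of $(\hat S)$ have total order $O(hW)$. Hence $h=O(L)$, $\rho=O(\ln(RW))$ and $q=O(L)$. Proposition 5.5 bounds the cost by $O(q^2\rho\,h^2\varepsilon^{-2}\cdot hW)$. □

**Theorem 5.8.** *Consider $(P)$ with data (1.1) and $G_i(I)\succ0$ for all $i$. Let $R\ge3$ and $0<\varepsilon\le1$. One can compute deterministically, in*

$$O\big(W\varepsilon^{-2}L^6\ln(RW)\big)$$

*operations, points $X\succ0$ and $0\neq Y\succeq0$ such that*

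$$\lambda_*\le\Lambda(X)\le(1+\varepsilon)\,c_R(Y)\le(1+\varepsilon)\lambda_R .$$

*Proof.* Process the systems of Proposition 3.1 by Theorem 5.7. Since $\ln\ln(RW)=O(L)$, the total cost is as stated. The last inequality is (3.1). □

**Remark 5.9.** The point $X$ is feasible for $(P)$, but it need not belong to $\mathcal K_R$. To control its condition number, add to each processed system a scalar unknown $x_0$ and the inequalities $x_0I\preceq X_j\preceq Rx_0I$. This multiplies $W$ by at most a constant. An $\varepsilon$-solution of the enlarged system has condition number at most $(1+\varepsilon)^2R$. A certificate restricts to a certificate of the original system, as one sees by taking $x_0=1$.

Under the matrix form of the assumption on the denominators made in [12], we can compare directly with $\lambda_*$.

**Corollary 5.10.** *Let $\mathcal X=\{X\succeq0\mid\operatorname{tr}X=1\}$. Suppose that numbers $0<\delta\le\Delta$ are given with $\delta I\preceq G_i(X)\preceq\Delta I$ for all $X\in\mathcal X$ and all $i$. Put*

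$$c(Y)=\min_{X\in\mathcal X}\frac{\langle Y,F(X)\rangle}{\langle Y,G(X)\rangle}.$$

*For $0<\zeta\le1$, the pair computed in Theorem 5.8 with $R=2+\nu\Delta/(\zeta\delta)$ satisfies*

$$c(Y)\le\lambda_*\le\Lambda(X)\le(1+\varepsilon)\big(c(Y)+\zeta\Lambda(I)\big).$$

*Proof.* The inequality $c(Y)\le\lambda_*$ is proved as (3.1) was. Put $\gamma=\zeta\delta/(\nu\Delta)$, and let $X'\in\mathcal X$. Then $(X'+\gamma I)/\gamma\in\mathcal K_R$, and

$$F_i(\gamma I)\preceq\gamma\Lambda(I)G_i(I)\preceq\gamma\nu\Delta\,\Lambda(I)\,I\preceq\zeta\Lambda(I)G_i(X').$$

Therefore

$$c_R(Y)\langle Y,G(X')\rangle\le\langle Y,F(X'+\gamma I)\rangle\le\langle Y,F(X')\rangle+\zeta\Lambda(I)\langle Y,G(X')\rangle .$$

Dividing by $\langle Y,G(X')\rangle$ and minimizing over $X'$ gives $c_R(Y)\le c(Y)+\zeta\Lambda(I)$. □

## 6. Applications

In this section, $\tilde O$ hides a fixed power of $L$.

### 6.1. Common quadratic Lyapunov functions

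Let $A_1,\dots,A_m$ be real matrices of order $d$. For $X\succ0$ put

$$\gamma(X)=\max_i\|X^{1/2}A_iX^{-1/2}\|,\qquad\gamma_*=\inf_{X\succ0}\gamma(X).$$

If $\gamma(X)<1$, then $z^\top Xz$ is a common Lyapunov function of the $A_i$. The number $\gamma_*$ is the ellipsoidal bound on their joint spectral radius [6].

**Corollary 6.1.** *Let $0<\varepsilon\le1$.*

1. *For $R\ge3$, a matrix $X\succ0$ with $\gamma(X)\le(1+\varepsilon)\min_{\mathcal K_R}\gamma$ can be computed in $\tilde O(md^3\varepsilon^{-2}\ln R)$ operations.*
2. *For $0<\zeta\le1/2$, and with no assumption on conditioning, a matrix $X\succ0$ with $\gamma(X)\le(1+\varepsilon)(\gamma_*+\zeta\gamma(I))$ can be computed in $\tilde O(md^4\varepsilon^{-2}\ln(d/\zeta))$ operations.*

*Proof.* Take $F_i(X)=A_i^\top XA_i$ and $G_i(X)=X$. Then $\Lambda=\gamma^2$ and $W=O(md^3)$, so Theorem 5.8 gives the first claim.

For the second, put $\Gamma=(d/\zeta)^2$ and $R=\Gamma^d$. It suffices to find, for every $X\succ0$, a matrix $X'\in\mathcal K_R$ with $\gamma(X')\le\gamma(X)+\zeta\gamma(I)$.

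Work in an orthonormal basis in which $X=\operatorname{diag}(x_1,\dots,x_d)$ with $x_1\ge\dots\ge x_d$. Define a diagonal $X'\in\mathcal K_R$ by

$$x'_d=1,\qquad x'_a/x'_{a+1}=\min\{\Gamma,\ x_a/x_{a+1}\}.$$

The numbers $s_a=\ln(x_a/x'_a)$ are nonincreasing in $a$. Fix $i$, and set $B=X^{1/2}A_iX^{-1/2}$ and $B'=X'^{1/2}A_iX'^{-1/2}$. Then $B'_{ab}=e^{-(s_a-s_b)/2}B_{ab}$.

The matrix $K$ with entries $K_{ab}=e^{-|s_a-s_b|/2}$ is positive semidefinite with unit diagonal. By Schur's inequality, the entrywise product satisfies $\|K\circ B\|\le\|B\|$.

The entries of $B'$ and $K\circ B$ agree when $s_a\ge s_b$. If $s_a<s_b$, then $a>b$ and one of the quotients between these indices has been truncated, so $x'_a/x'_b\le1/\Gamma$. In that case

$$|B'_{ab}-K_{ab}B_{ab}|=(1-K_{ab}^2)|B'_{ab}|\le\gamma(I)/\sqrt\Gamma .$$

Hence $\|B'\|\le\|B\|+d\gamma(I)/\sqrt\Gamma=\|B\|+\zeta\gamma(I)$. □

### 6.2. Block diagonal preconditioners

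**Corollary 6.2.** *Let $H$ have order $d$, with $I\preceq H\preceq\kappa I$ for a given $\kappa\ge2$. Fix any partition of the indices into blocks. Let $\kappa_*$ be the least condition number of $X^{-1/2}HX^{-1/2}$ over block diagonal $X\succ0$. For $0<\varepsilon\le1$, such an $X$ achieving at most $(1+\varepsilon)^2\kappa_*$ can be computed in $\tilde O(d^3\varepsilon^{-2}\ln\kappa)$ operations.*

*Proof.* Add a scalar unknown $x_0$, and take the two pairs $(F_1,G_1)=(X,x_0H)$ and $(F_2,G_2)=(x_0H,X)$. A Cholesky factor of $H$ writes $x_0H$ as $d$ terms of size $1\times d$. So $W=O(d^3)$.

The condition number of $X^{-1/2}HX^{-1/2}$ is the product of the two ratios, and is therefore at most $\Lambda^2$. An optimal $X$ can be scaled so that $H\preceq X\preceq\kappa_*H$, and we have $\kappa_*\le\kappa$. With $x_0=\sqrt{\kappa_*}$, this is a point of $\mathcal K_{\kappa^2}$ with value at most $\sqrt{\kappa_*}$. Apply Theorem 5.8 with $R=\kappa^2$. □

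### 6.3. General linear matrix inequalities

Homogeneous linear matrix inequalities in matrix unknowns are usually given in the form

$$\sum_t\big(B_t^\top X_{j(t)}C_t+C_t^\top X_{j(t)}B_t\big)\preceq0, \tag{6.1}$$

with no sign condition on the data. The left-hand side equals $F(X)-G(X)$, where $F$ has the coefficient matrices $(B_t+C_t)/\sqrt2$ and $G$ has the coefficient matrices $(B_t-C_t)/\sqrt2$.

Theorem 5.7 therefore applies to any finite system of such inequalities. Within its operation bound, it either proves that the system has no solution in $\mathcal K_R$, or finds $X\succ0$ for which the left-hand side of each inequality (6.1) is at most

$$\varepsilon\big(F(X)+G(X)\big)=\varepsilon\sum_t\big(B_t^\top X_{j(t)}B_t+C_t^\top X_{j(t)}C_t\big).$$

The residual is thus small relative to the size of the terms in every direction, including directions in which these terms are very small.

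## 7. Conclusion and perspectives

For fixed $\varepsilon$ and for $R$ polynomial in $W$, a feasible point of $(P)$ with value at most $(1+\varepsilon)\lambda_R$ costs only a polylogarithmic factor more than testing one point by classical linear algebra. Two properties of $\Phi$ are responsible. It measures the dual slack against the growing matrix $U$, so a determinant bounds the work done on each inequality. Its gradient in $N$ is a product of logarithmically many factors, so a low rank dual step produces a low rank primal step.

The bound (1.2) grows like $\varepsilon^{-2}$, and interior point methods remain preferable at high accuracy. Our count assumes exact arithmetic. We have not analyzed rounding errors, and we report no numerical tests.

Two further questions remain open. The first is whether $\varepsilon^{-2}$ can be lowered to $\varepsilon^{-1}$ for matrix unknowns. The second is whether the steps can be grouped so that $d^3$ is replaced by $d^\omega$.

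## References

[1] Z. Allen-Zhu, Y.T. Lee and L. Orecchia, Using Optimization to Obtain a Width-Independent, Parallel, Simpler, and Faster Positive SDP Solver. *Proc. SODA* (2016).

[2] Z. Allen-Zhu, Z. Liao and L. Orecchia, Spectral Sparsification and Regret Minimization Beyond Matrix Multiplicative Updates. *Proc. STOC* (2015).

[3] A.I. Barros, J.B.G. Frenk, S. Schaible and S. Zhang, A New Algorithm for Generalized Fractional Programs. *Math. Program.* **72** (1996) 147–175.

[4] J. Batson, D.A. Spielman and N. Srivastava, Twice-Ramanujan Sparsifiers. *SIAM J. Comput.* **41** (2012) 1704–1721.

[5] S. Bhattacharya, P. Kiss and T. Saranurak, Dynamic Algorithms for Packing-Covering LPs via Multiplicative Weight Updates. arXiv:2207.07519 (2022).

[6] V.D. Blondel, Yu. Nesterov and J. Theys, On the Accuracy of the Ellipsoid Norm Approximation of the Joint Spectral Radius. *Linear Algebra Appl.* **394** (2005) 91–107.

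[7] S. Boyd and L. El Ghaoui, Method of Centers for Minimizing Generalized Eigenvalues. *Linear Algebra Appl.* **188/189** (1993) 63–111.

[8] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, Linear Matrix Inequalities in System and Control Theory. SIAM (1994).

[9] M.B. Cohen, C. Musco and J. Pachocki, Online Row Sampling. *Proc. APPROX/RANDOM* (2016).

[10] J.P. Crouzeix, J.A. Ferland and S. Schaible, An Algorithm for Generalized Fractional Programs. *J. Optim. Theory Appl.* **47** (1985) 35–49.

[11] J. Diakonikolas and G. Kornowski, Nearly-Tight Oracle Complexity of Packing and Covering Linear Programs. arXiv:2611.30805 (2026).

[12] M. El Haffari and A. Roubi, Convergence of a Proximal Algorithm for Solving the Dual of a Generalized Fractional Program. *RAIRO-Oper. Res.* **51** (2017) 985–1004.

[13] N. Garg and J. Könemann, Faster and Simpler Algorithms for Multicommodity Flow and Other Fractional Packing Problems. *SIAM J. Comput.* **37** (2007) 630–652.

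[14] M. Gugat, A Fast Algorithm for a Class of Generalized Fractional Programs. *Manag. Sci.* **42** (1996) 1493–1499.

[15] W. Hackbusch, B. Khoromskij and S.A. Sauter, On $\mathcal H^2$-Matrices. In: Lectures on Applied Mathematics. Springer (2000).

[16] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, Solving SDP Faster: A Robust IPM Framework and Efficient Implementation. *Proc. FOCS* (2022).

[17] A. Jambulapati, Y.T. Lee, J. Li, S. Padmanabhan and K. Tian, Positive Semidefinite Programming: Mixed, Parallel, and Width-Independent. *Proc. STOC* (2020).

[18] Y.T. Lee and H. Sun, Constructing Linear-Sized Spectral Sparsification in Almost-Linear Time. *Proc. FOCS* (2015).

[19] E.H. Lieb and W.E. Thirring, Inequalities for the Moments of the Eigenvalues of the Schrödinger Hamiltonian and Their Relation to Sobolev Inequalities. In: Studies in Mathematical Physics. Princeton University Press (1976) 269–303.

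[20] B.F. Lourenço, T. Kitahara, M. Muramatsu and T. Tsuchiya, An Extension of Chubanov's Algorithm to Symmetric Cones. *Math. Program.* **173** (2019) 117–149.

[21] M. Luby and N. Nisan, A Parallel Approximation Algorithm for Positive Linear Programming. *Proc. STOC* (1993).

[22] A. Nemirovski, Prox-Method with Rate of Convergence $O(1/t)$ for Variational Inequalities with Lipschitz Continuous Monotone Operators and Smooth Convex-Concave Saddle Point Problems. *SIAM J. Optim.* **15** (2004) 229–251.

[23] Yu. Nesterov and A. Nemirovskii, An Interior-Point Method for Generalized Linear-Fractional Programming. *Math. Program.* **69** (1995) 177–204.

[24] M. Ovsiankin, Computation and Applications of Euclidean and Normed Representations of Massive Data. arXiv:2609.06329 (2026).

[25] Z. Song and R. Zhang, A Matrix Lee-Sidford Barrier and Faster Semidefinite Programming. arXiv:2611.30757 (2026).

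[26] L. Vandenberghe and S. Boyd, A Primal-Dual Potential Reduction Method for Problems Involving Matrix Inequalities. *Math. Program.* **69** (1995) 205–236.

[27] N.E. Young, Nearly Linear-Work Algorithms for Mixed Packing/Covering and Facility-Location Linear Programs. arXiv:1407.3015 (2014).
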